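# Nearly Hermitian Matrices and the Hermitian Matrices that Generate Their Krylov Residual Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenbaum and Strakoš showed that if the inverse of a real matrix $A$ is close to symmetric in the Frobenius norm, then a nearby symmetric matrix generates the same Krylov residual spaces, and hence the same GMRES residuals. We determine how much of this survives in the spectral norm. Let $A^{-1}=M+E$, where $M$ is Hermitian and $\|E\|\le\delta\le 1/(4\|M^{-1}\|)$. For real data, the same spaces are generated by a symmetric matrix whose inverse has its eigenvalues within $C\delta\log(\|M\|/\delta)$ of the spectrum of $M$, whatever the order $n$. If the spectrum of $M$ is confined to a fixed finite union of intervals excluding zero, then, for real or complex data, the worst-case amount by which the intervals must be extended is
$$\frac{\delta}{\pi}\log\frac1\delta+O(\delta).$$

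Closeness to $A$ itself, or to the eigenvalues of $A$, cannot be had uniformly in $n$. For real data the distance between the inverses can be forced to equal $\frac2\pi\delta\log n+O(\delta)$, which is the largest possible. Moreover, take $m$ steps of GMRES for a Hermitian matrix with spectrum in a fixed positive interval, with convergence no faster than a fixed geometric rate. When $n/m$ is large, the residual norms are reproduced exactly by a matrix that has any $n$ prescribed eigenvalues in that interval and is within $O(1/\log(n/m))$ of Hermitian.

## 1 Introduction

Consider a nonsingular linear system $Ax=b$ of order $n$, with initial residual $v$. The GMRES method [15] produces residuals $r^k$ of norm
$$\rho_k=\min_{p\in\mathcal P_k}\|p(A)v\|,\tag{1}$$
where $\mathcal P_k$ is the set of polynomials of degree at most $k$ with $p(0)=1$. The residuals depend on $A$ only through the *Krylov residual spaces* $AK_k(A,v)=\operatorname{span}\{Av,\dots,A^kv\}$. We call $B$ *equivalent* to $A$ if $BK_k(B,v)=AK_k(A,v)$ for $k=1,\dots,n$. If an equivalent matrix is normal, with eigenvalues in a set $\Sigma$, then
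$$\rho_k/\rho_0\le\min_{p\in\mathcal P_k}\max_{\lambda\in\Sigma}|p(\lambda)|.\tag{2}$$

Greenbaum and Strakoš [8] introduced this equivalence. They proved that an equivalent matrix can have any nonzero eigenvalues (see also [7]). They also identified a case in which eigenvalues do govern convergence. If the data are real and $A^{-1}$ is within a small distance $\delta_F$ of a symmetric matrix in the Frobenius norm, then there is an equivalent symmetric $B$ with $\|B^{-1}-A^{-1}\|_F\le\sqrt2\,\delta_F$ [8, section 3.3].

For large matrices this hypothesis is restrictive, since a perturbation of spectral norm $\delta$ can have Frobenius norm $\sqrt n\,\delta$. We replace it by
$$A^{-1}=M+E,\qquad M=M^*,\qquad \|E\|\le\delta,\qquad 0<\delta\le\nu/4,\tag{3}$$
where
$$\mu=\|M\|,\qquad \nu=1/\|M^{-1}\|,\qquad\kappa=\mu/\nu .$$
We work with inverses, as in [8]. One can now ask for an equivalent Hermitian $B$ such that $B^{-1}$ is near $A^{-1}$, or has its eigenvalues near those of $A^{-1}$, or has its eigenvalues near those of $M$. We show that the first two requests force an error that grows like $\delta\log n$. The third can be met independently of $n$, at the cost of a factor $\log(1/\delta)$. This factor cannot be removed, and for spectra in fixed intervals we find its exact coefficient.

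The closest later work that we know is that of Knizhnerman [11], who constructed equivalent unitary and self-adjoint operators in Hilbert space and estimated their spectral gaps and condition numbers. Equivalent unitary matrices were also studied in [3, 12]. Sifuentes, Embree and Morgan [16] bounded GMRES residuals under perturbations that are small in the spectral norm, using resolvent integrals. Their results are inequalities for the residuals rather than exact equivalences. Theorem 1 below is nearer in spirit to Greenbaum's interpretation of perturbed Lanczos recurrences as exact ones [5]. The factor $\log n$ in the spectral theory of nearly Hermitian matrices is due to Kahan [10]. Applied directly to the construction in [8], his estimate gives an error $O(\delta\log n)$, which is unbounded in $n$.

In what follows, $\|\cdot\|$ is the Euclidean or spectral norm, $\operatorname{Re}X=(X+X^*)/2$, and $\operatorname{Im}X=(X-X^*)/(2i)$. The letter $C$ denotes absolute constants. We assume, as in [8], that $Av,\dots,A^nv$ are linearly independent. The data are called *real* if $A$ and $v$ are real.

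Section 2 constructs the equivalent Hermitian matrix. Section 3 locates its eigenvalues and proves that the result is sharp. Section 4 contains the examples in which dependence on $n$ is unavoidable, and section 5 lists some open questions.

## 2 Equivalent Hermitian Matrices

We begin with a form of the characterization in [8].

**Lemma 1.** Let $W=(w^1,\dots,w^n)$ be unitary, put $\mathcal W_k=\operatorname{span}\{w^1,\dots,w^k\}$ and $g=W^*v$, and suppose $g_n\ne0$. A nonsingular $B$ satisfies $BK_k(B,v)=\mathcal W_k$ for all $k$ if and only if there is a vector $y$ with
$$(W^*B^{-1}W)_{jk}=g_jy_k\qquad (j\ge k).\tag{4}$$

**Proof:** By induction on $k$, the first condition is equivalent to $B^{-1}\mathcal W_k=\operatorname{span}\{v\}+\mathcal W_{k-1}$ for all $k$. Both sides have dimension $k$. Hence this holds exactly when $B^{-1}w^k\in y_kv+\mathcal W_{k-1}$ for some scalars $y_k$, which is (4). □

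From now on $W$ is chosen so that $\mathcal W_k=AK_k(A,v)$ and $g_k\ge0$. For real data we take $W$ real. Then $g_n>0$ and $\rho_k^2=\sum_{j>k}g_j^2$. We write
$$X=W^*A^{-1}W,\qquad X_{jk}=g_jy_k\quad(j\ge k).$$

For any square matrix $Z$, let $\hat Z$ be the Hermitian matrix with the same strict lower triangle as $Z$ and with diagonal entries $\operatorname{Re}Z_{jj}$. Then
$$\hat Z=\operatorname{Re}Z+\mathcal T(\operatorname{Im}Z),\qquad \mathcal T(S)_{jk}=i\operatorname{sgn}(j-k)S_{jk}.\tag{5}$$
The next bound is known [13]. We include the short proof.

**Lemma 2.** If $S$ has order $L$, then $\|\mathcal T(S)\|\le\gamma_L\|S\|$, where, with $t_p=(2p-1)\pi/L$,
$$\gamma_L=\frac1L\sum_{p=1}^L\Big|\cot\frac{t_p}2\Big|=\frac2\pi\log L+O(1).$$

**Proof:** We have $\cot(t/2)\,(\sin(l+1)t-\sin lt)=\cos lt+\cos(l+1)t$. The mean of $\cos lt_p$ over $p$ is $1$ for $l=0$ and $0$ for $0<l<L$. It follows that
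$$\operatorname{sgn}l=\frac1L\sum_p\cot(t_p/2)\sin lt_p\qquad(|l|<L).$$
Multiplying each $S_{jk}$ by $\sin(j-k)t$ gives $(DSD^*-D^*SD)/(2i)$, where $D=\operatorname{diag}(e^{ijt})$. This does not increase the norm. □

The feature of $X$ that will remove the dependence on $n$ is that its lower triangle decays away from the diagonal.

**Lemma 3.** Assume (3) and put $q=1-1/(20\kappa^4)$. Then $\rho_{k+2}\le q\rho_k$ for all $k$, and
$$|X_{jk}|\le\tfrac54\,\mu\, q^{\lfloor (j-k)/2\rfloor}\qquad(j\ge k).\tag{6}$$

**Proof:** We have $\|A^{-1}\|\le5\mu/4$ and
$$\operatorname{Re}(A^{-2})=(\operatorname{Re}A^{-1})^2-(\operatorname{Im}A^{-1})^2\ge\big((\nu-\delta)^2-\delta^2\big)I\ge\tfrac12\nu^2I.$$
So the cosine of the angle between a nonzero $r^k$ and $A^2r^k$ is at least $8/(25\kappa^2)$. Subtracting the best multiple of $A^2r^k$ from $r^k$ gives $\rho_{k+2}\le q\rho_k$.

The part of column $k$ of $X$ on and below the diagonal has norm $|y_k|\rho_{k-1}\le5\mu/4$. Since $g_j\le\rho_{j-1}$, this gives (6). □

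For real data, $\hat X$ is the matrix used in [8]. For complex data it need not satisfy (4) on the diagonal, and its phases must be adjusted.

**Lemma 4.** Assume (3). There are an equivalent Hermitian $B$ and a diagonal unitary $D$ such that
$$\|DW^*B^{-1}WD^*-\hat X\|\le C\kappa^5\delta .$$
For real data one can take $B$ real and $D=I$, and replace the right side by $\delta$.

**Proof:** Scale so that $\mu=1$. For a real vector $y'$, let $Y(y')$ be the symmetric matrix with entries $g_jy'_k$ for $j\ge k$. Its determinant is [4]
$$\det Y(y')=y'_1g_n\prod_{k<n}(g_ky'_{k+1}-g_{k+1}y'_k).$$
By Lemma 3, no two consecutive $g_k$ vanish, so this polynomial in $y'$ is not zero. After an arbitrarily small change in $y'$, Lemma 1 shows that $WY(y')W^*$ is the inverse of an equivalent matrix. For real data take $y'=y$, so that $Y(y')=\hat X$.

For complex data choose $|\theta_k|\le\pi/2$ so that $y'_k=e^{-i\theta_k}y_k$ is real. Put
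$$c_k=g_k/\rho_{k-1}\le1,\qquad d_k=|y_k|\rho_{k-1}\le 5/4 .$$
The block of $X$ in rows $k,\dots,n$ and columns $1,\dots,k-1$ has norm $\rho_{k-1}\|(y_1,\dots,y_{k-1})\|\le5/4$. Its first row therefore has norm at most $5c_k/4$. Since $\|X-X^*\|\le2\delta$, the part of column $k$ above the diagonal has norm at most $5c_k/4+2\delta$. The whole column has norm at least $\nu-\delta$. Thus $d_k+5c_k/4\ge\nu/4$, and
$$\max(c_k,d_k)\ge\nu/9.$$
We also have $c_kd_k|\sin\theta_k|=|\operatorname{Im}X_{kk}|\le\delta$ and $|e^{-i\theta_k}-1|\le\sqrt2\,|\sin\theta_k|$. Consequently
$$\min(c_k,d_k)\,|e^{-i\theta_k}-1|\le13\kappa\delta .$$

Let the $k$th diagonal entry of $D$ be $D_k=e^{-i\theta_k}$ if $c_k\le d_k$, and $D_k=1$ otherwise. In both cases
$$|D_kg_k-g_k|\le13\kappa\delta\,\rho_{k-1},\qquad|\bar D_ky'_k-y_k|\le13\kappa\delta/\rho_{k-1}.$$
For $j\ge k$, the $(j,k)$ entry of the Hermitian matrix $DY(y')D^*-\hat X$ thus has modulus at most
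$$30\kappa\delta\,\rho_{j-1}/\rho_{k-1}\le30\kappa\delta\, q^{\lfloor(j-k)/2\rfloor}.$$
Its absolute row sums, and hence its norm, are at most $C\kappa\delta/(1-q)\le C\kappa^5\delta$. □

## 3 The Eigenvalues Can Be Controlled Independently of the Dimension

### 3.1 The Upper Bound

**Theorem 1.** Assume (3). Put $\Delta=C\delta\log(2\kappa)$ for real data and $\Delta=C\kappa^5\delta$ for complex data. The equivalent Hermitian matrix $B$ of Lemma 4 has the following properties.

(a) The eigenvalues of $B^{-1}$ lie in the union of the closed intervals of radius
$$s=\frac{2\delta}\pi\log\frac\mu\delta+\Delta$$
about the eigenvalues of $M$. Each component of this union contains as many eigenvalues of $B^{-1}$ as of $M$, counted with multiplicity.

(b) If an eigenvalue $z$ of $B^{-1}$ lies in an interval $(\alpha,\beta)$, possibly unbounded, that contains no eigenvalue of $M$, then
$$\min(z-\alpha,\beta-z)\le\frac\delta\pi\log\frac\mu\delta+\Delta+\frac{C\mu\delta}{\beta-\alpha}.$$

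Since (3) gives $\kappa\le\mu/(4\delta)$, for real data we have $s\le C\delta\log(\mu/\delta)$. This depends on neither $n$ nor $\kappa$.

The difference between $\hat X$ and $W^*MW$ need not have small norm. It is small, however, on vectors with short support, and we cut an eigenvector into such pieces. This is the IMS localization method of Schrödinger operator theory [1]. The last step for (b) is the Kato–Temple argument.

**Proof:** Scale so that $\mu=1$, and write $\tilde M=W^*MW$. By Lemma 4 and Weyl's inequality, it suffices to prove the assertions for $\hat X$ in place of $B^{-1}$, with $\Delta=C\delta\log(2\kappa)$, for real or complex data.

*Vectors with short support.* Let $u$ be supported on a set $I$ of at most $L$ consecutive indices. Outside $I$, the entries of $\mathcal T(\operatorname{Im}X)u$ have the same moduli as those of $(\operatorname{Im}X)u$. Inside $I$, Lemma 2 applies to a principal submatrix. Since $\|\operatorname{Re}X-\tilde M\|\le\delta$ and $\|\operatorname{Im}X\|\le\delta$, formula (5) gives
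$$\|(\hat X-\tilde M)u\|\le\epsilon\|u\|,\qquad\epsilon=\frac{2\delta}\pi\log L+C\delta.\tag{7}$$

*Cutting an eigenvector.* By (6), there is a number $\Gamma$ depending only on $\kappa$, with $1\le\Gamma\le C\kappa^{12}$, such that
$$\sum_k(j-k)^2|\hat X_{jk}|\le\Gamma\qquad\text{for all }j.\tag{8}$$
Let $\phi(j)=\sqrt{2/(L+1)}\,\sin(\pi j/(L+1))$ for $1\le j\le L$, and let $\phi(j)=0$ for other integers $j$. Define unit vectors $f_j\in\ell^2(\mathbf Z)$ by $f_j(l)=\phi(j-l)$. Since $\|f_{j+1}-f_j\|=2\sin(\pi/(2L+2))$, we have
$$\|f_j-f_k\|\le\pi|j-k|/L.$$

Suppose $\hat Xx=zx$ with $\|x\|=1$. Let $\xi$ be the unit vector in $\mathbf C^n\otimes\ell^2(\mathbf Z)$ with components $\xi_j=x_jf_j$. Matrices act on the first factor. Then
$$((\hat X-z)\xi)_j=\sum_k\hat X_{jk}x_k(f_k-f_j),$$
$$\langle(\hat X-z)\xi,\xi\rangle=-\frac12\sum_{j,k}\hat X_{jk}\,\bar x_jx_k\,\|f_j-f_k\|^2.$$
The norm of a symmetric nonnegative matrix is at most its largest row sum. So (8) bounds the norm of the first expression by $\pi\Gamma/L$ and the modulus of the second by $\pi^2\Gamma/(2L^2)$.

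For each $l$, the vector $(\xi_j(l))_j$ is supported on at most $L$ consecutive indices. Hence (7) also holds for $\xi$. With $N=\tilde M-zI$ we obtain
$$\|N\xi\|\le\epsilon+\frac{\pi\Gamma}L,\qquad|\langle N\xi,\xi\rangle|\le\epsilon+\frac{\pi^2\Gamma}{2L^2}.\tag{9}$$

*Proof of (a).* Take $L=\lceil\Gamma/\delta\rceil$. The distance from $z$ to the spectrum of $M$ is at most $\|N\xi\|\le\epsilon+\pi\delta$. This proves the inclusion.

To count the eigenvalues, replace $E$ by $tE$, where $t$ is complex and $|t|\le1$. The determinant of the matrix with columns $(M+tE)^kv$, $0\le k<n$, is a polynomial in $t$ that is nonzero at $t=1$. Join $1$ to $0$ by a path in the disk that avoids its zeros, except possibly at $0$. For $t\ne0$ on this path, the eigenvalues of the corresponding matrix $\hat X(t)$ satisfy the same inclusion. They vary continuously, because Gram–Schmidt orthogonalization is continuous and the phases of the columns of $W$ do not affect them. As $t\to0$ they tend to the eigenvalues of $M$, since
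$$\|\hat X(t)-\tilde M(t)\|\le(\gamma_n+1)|t|\delta.$$
The number in each component is therefore the same as for $M$.

*Proof of (b).* Take $L=\lceil\Gamma/\sqrt\delta\,\rceil$. Since $\kappa\le1/(4\delta)$,
$$\epsilon\le\frac\delta\pi\log\frac1\delta+C\delta\log(2\kappa)\le C\sqrt\delta .$$
Thus (9) gives $\|N\xi\|^2\le C\delta$ and $|\langle N\xi,\xi\rangle|\le\epsilon+5\delta$.

If the interval is unbounded, the distance from $z$ to its finite endpoint is at most $|\langle N\xi,\xi\rangle|$, and we are done. Otherwise let $a\le b$ be the distances from $z$ to the two endpoints. The matrix $(\tilde M-\alpha)(\tilde M-\beta)$ is positive semidefinite, so
$$ab\le\|N\xi\|^2+(b-a)|\langle N\xi,\xi\rangle|.$$
Dividing by $b\ge(\beta-\alpha)/2$ gives $a\le\epsilon+5\delta+C\delta/(\beta-\alpha)$. □

In particular, when $s<\nu$, the bound (2) holds for $A$ with $\Sigma$ equal to the set of reciprocals of the real intervals in (a). No eigenvector condition number or contour length enters.

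### 3.2 The Logarithm and Its Coefficient Are Sharp

Let $J$ be a finite union of disjoint compact real intervals of positive length, with $0\notin J$. Write $J_s=J+[-s,s]$. Define $s_J(\delta)$ as the infimum of the numbers $s\ge0$ with the following property: for every $n$ and every pair $A,v$ satisfying (3) with the spectrum of $M$ in $J$, there is an equivalent Hermitian $B$ with the spectrum of $B^{-1}$ in $J_s$.

**Theorem 2.** As $\delta\to0$,
$$s_J(\delta)=\frac\delta\pi\log\frac1\delta+O(\delta),$$
where the implied constant depends only on $J$. The same formula holds if the data are required to be real and $A$ is required to be normal.

We use three known facts. For a compact set $\Sigma$ not containing $0$, let $G_\Sigma$ be the Green function of its complement in the Riemann sphere, with pole at $0$. The sets below are finite unions of disjoint convex continua.

* The $k$th root of $\min_{p\in\mathcal P_k}\max_{z\in\Sigma}|p(1/z)|$ tends to $\exp(-G_\Sigma(\infty))$ [2].
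* If a meromorphic function $F$ maps the complement of $\Sigma$ into that of $\Sigma'$ and $F(0)=0$, then $G_\Sigma\le G_{\Sigma'}\circ F$ [14, section 4.4].
* For a normal matrix with spectrum $\Sigma$, and for each $k$, some initial vector gives equality in (2) [6].

**Proof:** The upper bound is Theorem 1(b), applied to the components of $\mathbf R\setminus J$.

For the lower bound let $\Omega=\{z\in\mathbf C:\operatorname{dist}(z,J)\le\delta\}$, and define
$$F(z)=z+\frac\delta\pi\int_J\Big(\frac1{z-t}+\frac1t\Big)\,dt .$$
This function fixes $0$ and $\infty$. We claim that, for small $\delta$, it maps the complement of $\Omega$ into the complement of $J_s$, where
$$s=\frac\delta\pi\log\frac1\delta-C_J\delta$$
and $C_J$ depends only on $J$.

Let $z=x+iy\notin\Omega$. Since
$$\operatorname{Im}F(z)=y-\frac\delta\pi\int_J\frac{y\,dt}{(x-t)^2+y^2},$$
the value $F(z)$ can be real only if $|y|<\delta$. In that case $x\notin J$. Let $e$ be the endpoint of $J$ nearest to $z$, and put $r=|z-e|>\delta$. Let $r_0$ be a quarter of the smallest distance between endpoints of $J$.

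If $r>r_0$, then $F(z)=z+O(\delta)\notin J_s$. If $r\le r_0$ and $e$ is a right endpoint, then $x-e\ge r-\delta$ and
$$\operatorname{Re}F(z)-e=x-e+\frac\delta\pi\log\frac1r+O(\delta)\ge\frac\delta\pi\log\frac1\delta-O(\delta).$$
Here we used that $r+\frac\delta\pi\log\frac1r$ increases for $r\ge\delta$. Also $\operatorname{Re}F(z)-e\le r_0+o(1)$, so $F(z)$ does not reach the next interval. Left endpoints are treated symmetrically, and the claim follows.

Now let $0\le s'<s$. The claim and the maximum principle give
$$G_\Omega(\infty)\le G_{J_s}(\infty)<G_{J_{s'}}(\infty).$$
Hence, for some $k$,
$$\min_{p\in\mathcal P_k}\max_{z\in\Omega}|p(1/z)|>\min_{p\in\mathcal P_k}\max_{z\in J_{s'}}|p(1/z)|.\tag{10}$$

The inequality persists when $\Omega$ is replaced by a sufficiently dense finite subset that is closed under conjugation. Let $A^{-1}$ be diagonal with these distinct points as its entries. Let $M$ be diagonal with the nearest points of $J$ as its entries. Then (3) holds, and some unit vector $v$ makes $\rho_k$ exceed the right side of (10).

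As a function of the weights $|v_j|^2$, the quantity $\rho_k^2$ is concave and is unchanged when the weights at conjugate points are exchanged. We may therefore take the weights to be positive and equal at conjugate points. Then $Av,\dots,A^nv$ are independent, and $(A,v)$ is unitarily equivalent to a real pair. By (2), no Hermitian $B$ with the spectrum of $B^{-1}$ in $J_{s'}$ can produce this value of $\rho_k$. Thus $s_J(\delta)\ge s$. □

The lower bound applies to every equivalent Hermitian matrix, not just to the one in Lemma 4. It would still hold if that matrix were allowed to have larger order and were required only to reproduce the residual norms.

## 4 Closeness to the Original Matrix or Its Eigenvalues Depends on the Dimension

### 4.1 The Distance Between the Matrices

**Theorem 3.** For real data satisfying (3), there is an equivalent symmetric $B$ with
$$\|B^{-1}-A^{-1}\|\le\tfrac2\pi\delta\log n+C\delta.$$
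Conversely, if $0<\delta<1/(\gamma_n+4)$, there are real data of order $n$ satisfying (3), with $M$ positive definite, such that every equivalent Hermitian $B$ has
$$\|B^{-1}-A^{-1}\|\ge\tfrac2\pi\delta\log n-C\delta.$$

**Proof:** The first statement follows at once from (5) and Lemmas 2 and 4.

For the second we use a triangular matrix of the type considered by Kahan [10]. Let $N_{jk}=4/(\pi(k-j))$ when $k-j$ is positive and odd, and $N_{jk}=0$ otherwise. The Toeplitz matrix $(N-N^T)/2$ has a symbol of modulus one, so its norm is at most one. Since $\hat N=0$, formula (5) gives $\|\operatorname{Re}N\|\le\gamma_n$. For a small $\eta\in(0,\delta]$ put
$$X=(\eta^{|j-k|})_{j,k}+\delta N,\qquad A=X^{-1},\qquad v=(\eta,\eta^2,\dots,\eta^n)^T.$$
If $\eta$ is small enough, $M=\operatorname{Re}X$ is positive definite and (3) holds.

Lemma 1 applies with $W=I$. So the inverse $Y$ of any equivalent Hermitian matrix satisfies $Y_{jk}=\eta^{j-k}Y_{kk}$ for $j\ge k$. We may assume $\|Y-X\|\le1$, since $\gamma_n\delta<1$. Then $|Y_{kk}|\le2$, and $Y$ is within $8\eta$ of a diagonal matrix.

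Let $u_j=n^{-1/2}$ and $u'_j=(-1)^jn^{-1/2}$, and define
$$\Phi(Z)=\tfrac12(u^TZu-u'^TZu').$$
This functional satisfies $|\Phi(Z)|\le\|Z\|$ and vanishes on diagonal matrices. Hence $|\Phi(Y)|\le8\delta$. On the other hand,
$$\Phi(X)\ge\delta\,\Phi(N)=\frac{4\delta}\pi\sum_{l<n,\ l\text{ odd}}\Big(\frac1l-\frac1n\Big)\ge\frac2\pi\delta\log n-C\delta.\qquad\square$$

The restriction to real data is necessary here, already for $n=2$. Take
$$A^{-1}=\begin{pmatrix}i\delta&-i\\ i&0\end{pmatrix},\qquad v=\begin{pmatrix}\delta\\1\end{pmatrix}.$$
Then $A^{-1}$ is within $\delta$ of a Hermitian matrix with eigenvalues $\pm1$. By Lemma 1, the inverse of any equivalent Hermitian matrix has a real $(2,1)$ entry. Its distance from $A^{-1}$ is therefore at least $1$, however small $\delta$ is. Theorem 1 nevertheless controls the eigenvalues of a suitable equivalent matrix.

### 4.2 Nearly Hermitian Matrices with Prescribed Eigenvalues

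The eigenvalues of $M$ in Theorem 1 cannot be replaced by those of $A^{-1}$. In fact, the latter can be prescribed throughout an interval while the matrix stays nearly Hermitian. A qualitative antecedent is Herrero's theorem that a normal operator with connected spectrum containing zero is a norm limit of nilpotent operators [9].

**Theorem 4.** Fix $0<a<b$ and $0<\tau<1$. Let $\rho_0,\dots,\rho_m$, $m\ge1$, be GMRES residual norms for a Hermitian matrix whose inverse has its spectrum in $[a,b]$. Suppose that $\rho_m\ge\tau^m\rho_0$. Let $\zeta_1,\dots,\zeta_n\in[a,b]$ be arbitrary, and put
$$d=\max_j\max(\zeta_j-a,\;b-\zeta_j).$$
If $n/m$ is sufficiently large, there is a pair $A,v$ of order $n$ with the same residual norms $\rho_0,\dots,\rho_m$, such that $A^{-1}$ has eigenvalues $\zeta_1,\dots,\zeta_n$ and
$$\|\operatorname{Im}A^{-1}\|\le\Big(\frac\pi2+o(1)\Big)\frac d{\log(n/m)}\qquad(n/m\to\infty).\tag{11}$$
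The threshold for $n/m$ and the $o(1)$ term depend only on $a,b,\tau$.

**Proof:** Constants in this proof may depend on $a,b,\tau$. Let $A_0,v_0$ be the given Hermitian problem, with $\rho_0=1$. For a polynomial $f$ define
$$|f|_0=\|f(A_0^{-1})A_0^mv_0\|.$$
This is the $L^2$ seminorm of a measure on $[a,b]$, and
$$\rho_k=\min_{p\in\mathcal P_k}|z^mp(1/z)|_0\qquad(k\le m).\tag{12}$$
Put
$$\ell=\log\frac nm,\qquad h=\frac{\pi d}{2(\ell-\log\ell)},\qquad R(t)=[a-t,b+t]+i[-t,t].$$
Let $|f|_1^2$ be the mean of $|f|^2$, with respect to area, over $R=R(h+h^2)$. We compare $|\cdot|_0$ and $|\cdot|_1$ on polynomials of degree at most $m$ and on multiples of $\chi(z)=\prod_j(z-\zeta_j)$.

*Polynomials of low degree.* By (12), a monic polynomial $f$ of degree $j\le m$ satisfies
$$|f|_0\ge b^{j-m}|z^{m-j}f|_0\ge b^{j-m}\tau^m.$$
The monic orthogonal polynomials of these degrees have their zeros in $[a,b]$. Expanding in them gives a constant $c\ge1$ such that
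$$|p|_1\le c^m|p|_0\qquad(\deg p\le m).\tag{13}$$

*Multiples of $\chi$.* Let $G(z,\zeta)$ be the Green function of the interior of $R(h)$, with $\zeta\in[a,b]$, and put $\omega=\pi/(2h)$. Comparison with the disk of radius $h$ about $\zeta$ gives
$$G(\zeta+iy,\zeta)\ge\log(h/|y|)\ge\tfrac2\pi\cos\omega y\qquad(|y|<h).$$
The maximum principle, in the part of $R(h)$ to the right of this segment, gives
$$G(x+iy,\zeta)\ge\frac2\pi\,\frac{\sinh\omega(b+h-x)}{\sinh\omega(b+h-\zeta)}\,\cos\omega y .$$
The part to the left is treated in the same way. For $x\in[a,b]$ it follows that
$$G(x,\zeta)\ge\tfrac2\pi(1-e^{-\pi})e^{-\omega|x-\zeta|}\ge\tfrac12e^{-\omega|x-\zeta|}.$$
Therefore $\sum_jG(x,\zeta_j)\ge\frac n2e^{-\omega d}=m\ell/2$.

If $\chi$ divides $f$, then $\log|f|+\sum_jG(\cdot,\zeta_j)$ is subharmonic in $R(h)$. The maximum principle and the mean value inequality on disks of radius $h^2$ give
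$$|f|_0\le a^{-m}\max_{[a,b]}|f|\le a^{-m}e^{-m\ell/2}\max_{R(h)}|f|\le a^{-m}e^{-m\ell/2}\,O(h^{-2})\,|f|_1.\tag{14}$$
Set $\epsilon=1/\ell$ and $\eta=\epsilon c^{-m}$. For large $\ell$, uniformly in $m$, (13) and (14) yield
$$\eta|p|_1\le\epsilon|p|_0\quad(\deg p\le m),\qquad|f|_0\le\epsilon\eta|f|_1\quad(\chi\text{ divides }f).\tag{15}$$

*The matrix.* Give the polynomials the norm $\|f\|^2=|f|_0^2+\eta^2|f|_1^2$. Let $Q$ be their quotient by the multiples of $\chi$. Evaluation of a polynomial or its derivatives at $\zeta_j$ is continuous in this norm, so $Q$ is an $n$-dimensional Hilbert space.

Multiplication by $z$ induces an operator $Z$ on $Q$ with characteristic polynomial $\chi$. It is a compression of multiplication by $z$ in the $L^2$ space of a measure on $R$. Hence
$$\|Z\|=O(1),\qquad\|\operatorname{Im}Z\|\le h+h^2.$$

For $p$ and $f$ as in (15),
$$|p|_0\le|p+f|_0+\epsilon\eta|p+f|_1+\epsilon\eta|p|_1\le\sqrt{1+\epsilon^2}\,\|p+f\|+\epsilon^2|p|_0 .$$
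Also $\|p\|\le\sqrt{1+\epsilon^2}\,|p|_0$. Thus $\|p\|_Q=(1+O(\epsilon^2))|p|_0$ whenever $\deg p\le m$. It follows that there is a positive definite operator $T=I+O(\epsilon^2)$ on $Q$ with $\|Tp\|_Q=|p|_0$ for all such $p$. We may take $T$ to be the identity on the orthogonal complement of this subspace.

In an orthonormal basis of $Q$, set $A^{-1}=TZT^{-1}$ and $v=Tz^m$. The vectors $Av,\dots,A^nv$ are independent, since $1$ is cyclic for the invertible operator $Z$. For $\deg p\le m$ we have $p(A)v=T(z^mp(1/z))$, so (12) shows that the residual norms agree. Finally,
$$\|\operatorname{Im}A^{-1}\|\le h+O(\ell^{-2}),$$
which is (11). □

As an example, fix $0<d<1$, and take $[a,b]=[1-d,1+d]$ and $\zeta_1=\dots=\zeta_n=1$. Choose a Hermitian problem that attains the Chebyshev bound $\rho_m/\rho_0=1/T_m(1/d)$. This value is at least $(d/2)^m$, so Theorem 4 applies.

The resulting matrix has all its eigenvalues equal to one, and $\delta=\|\operatorname{Im}A^{-1}\|$ tends to zero as $n/m\to\infty$. Yet after $m$ steps its residual is as large as in the worst positive definite problem with condition number $(1+d)/(1-d)$. By (2), the inverse of every equivalent Hermitian matrix has an eigenvalue whose distance from the spectrum of $A^{-1}$ is at least
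$$d\ge\big(\tfrac2\pi-o(1)\big)\,\delta\log(n/m).$$

This example also shows that the constant $\pi/2$ in (11) cannot be lowered when $\log m=o(\log n)$. Suppose that $A^{-1}$ has all eigenvalues equal to one and that $\delta\le c'/\log n$, with $c'<\pi d/2$ fixed. Applying (5) and Lemma 2 to its Schur form gives
$$\|\operatorname{Re}A^{-1}-I\|\le\gamma_n\delta\le2c'/\pi+o(1).$$
For large $n$, Theorem 1 then provides an equivalent Hermitian matrix whose inverse has its spectrum in $[1-d',1+d']$, for some $d'<d$. Hence $\rho_m/\rho_0\le1/T_m(1/d')<1/T_m(1/d)$.

## 5 Conclusions and Open Questions

The Hermitian equivalence of Greenbaum and Strakoš extends to perturbations that are small only in the spectral norm, provided the comparison is made with the eigenvalues of the nearby Hermitian matrix $M$. The error is then independent of the dimension. For spectra in fixed intervals its worst-case value is $\frac\delta\pi\log\frac1\delta+O(\delta)$, and their construction, with suitable phases in the complex case, attains this value. Comparison with $A$ itself or with its eigenvalues necessarily brings in the dimension. In particular, no fixed bound on the spectral distance to the Hermitian matrices lets the eigenvalues of $A$ determine GMRES convergence at all orders.

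Three questions remain. We do not know whether the term $\kappa^5\delta$ for complex data can be reduced to $\delta\log(2\kappa)$. We have not shown that the coefficient $2/\pi$ in Theorem 1(a), which covers arbitrarily narrow spectral gaps, is necessary; Theorem 2 shows only that it cannot be less than $1/\pi$. Finally, Theorem 1 preserves the number of eigenvalues in each cluster but does not match them individually. It would be interesting to know whether some equivalent Hermitian $B$ always has the $j$th eigenvalue of $B^{-1}$ within $O(\delta\log(1/\delta))$ of the $j$th eigenvalue of $M$, for every $j$.

## References

[1] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*, Springer, Berlin, 1987.

[2] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From Potential Theory to Matrix Iterations in Six Steps," SIAM Rev. 40 (1998), pp. 547-578.

[3] J. Duintjer Tebbens, G. Meurant, H. Sadok, and Z. Strakoš, "On Investigating GMRES Convergence Using Unitary Matrices," Lin. Alg. Appl. 450 (2014), pp. 83-107.

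[4] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, Providence, 2002.

[5] A. Greenbaum, "Behavior of Slightly Perturbed Lanczos and Conjugate-Gradient Recurrences," Lin. Alg. Appl. 113 (1989), pp. 7-63.

[6] A. Greenbaum and L. Gurvits, "Max-Min Properties of Matrix Factor Norms," SIAM J. Sci. Comput. 15 (1994), pp. 348-358.

[7] A. Greenbaum, V. Pták, and Z. Strakoš, "Any Nonincreasing Convergence Curve is Possible for GMRES," SIAM J. Matrix Anal. Appl. 17 (1996), pp. 465-469.

[8] A. Greenbaum and Z. Strakoš, "Matrices that Generate the Same Krylov Residual Spaces," in *Recent Advances in Iterative Methods*, IMA Vol. Math. Appl. 60, Springer, New York, 1994, pp. 95-118.

[9] D. A. Herrero, "Normal Limits of Nilpotent Operators," Indiana Univ. Math. J. 23 (1974), pp. 1097-1108.

[10] W. Kahan, "Spectra of Nearly Hermitian Matrices," Proc. Amer. Math. Soc. 48 (1975), pp. 11-17.

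[11] L. Knizhnerman, "On GMRES-Equivalent Bounded Operators," SIAM J. Matrix Anal. Appl. 22 (2000), pp. 195-212.

[12] J. Liesen, "Computable Convergence Bounds for GMRES," SIAM J. Matrix Anal. Appl. 21 (2000), pp. 882-903.

[13] R. Mathias, "The Hadamard Operator Norm of a Circulant and Applications," SIAM J. Matrix Anal. Appl. 14 (1993), pp. 1152-1167.

[14] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[15] Y. Saad and M. H. Schultz, "GMRES: A Generalized Minimal Residual Algorithm for Solving Nonsymmetric Linear Systems," SIAM J. Sci. Stat. Comput. 7 (1986), pp. 856-869.

[16] J. A. Sifuentes, M. Embree, and R. B. Morgan, "GMRES Convergence for Perturbed Coefficient Matrices, with Application to Approximate Deflation Preconditioning," SIAM J. Matrix Anal. Appl. 34 (2013), pp. 1066-1088.
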